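\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=32mm]{geometry}
\title{The uniform closure of the SONC cone and the worst-case error of SONC approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}

\newtheorem{thm}{Theorem}
\newtheorem*{cor*}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{rem*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
	Sums of non-negative circuit polynomials (SONC polynomials) are known not to be dense in the cone of non-negative polynomials. For every compact set $K$ with non-empty interior, we determine which polynomials are uniform limits of SONC polynomials on $K$: they are the conditional SAGE polynomials on the monomial hull of $K$. It follows that density fails in every dimension and every positive even degree, except for univariate quadratics. We also show that the worst relative error of approximation in degree $2d$ tends to its trivial upper bound $1/2$ exponentially fast. On the Euclidean unit ball, the difference from $1/2$ is $4^{-d}$ up to factors polynomial in $d$.
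\end{abstract}

\section{Introduction}

Let $n \ge 1$ and $\R[\vx] := \R[x_1,\ldots,x_n]$. We write $P_n$ for the cone of polynomials that are non-negative on $\R^n$ and $C_n$ for the subcone of SONC polynomials, with no restriction on the degree in either case. Following Iliman and de Wolff \cite{IdW}, a polynomial is \emph{SONC} if it is a finite sum of elements of $P_n$ of the form $\sum_{\alpha \in A} c_\alpha \vx^\alpha + c\, \vx^\beta$, where $A \subseteq 2\Z_{\ge 0}^n$ is affinely independent, the $c_\alpha$ are positive, and $\beta$ is a lattice point in the relative interior of the simplex spanned by $A$. Throughout, $K \subseteq \R^n$ is a compact set with non-empty interior, and
\[
	\|f\|_K := \max_{x \in K} |f(x)|, \qquad \delta_K(f) := \inf_{g \in C_n} \|f-g\|_K .
\]

Katth\"an, Naumann and Theobald \cite[Sect.~5]{KNT} approximated univariate polynomials by SONC polynomials near the origin and raised the question of density. Averkov \cite{Av} answered it by exhibiting, for each $d \ge 3$, a square $f$ of degree $2d$ with $\delta_K(f)>0$, and he asked for all pairs $(n,d)$ for which such an example exists. Non-negative polynomials of small degree outside $C_n$ are known \cite{IdW,Dr}, but this alone does not settle the matter, because the approximants may have arbitrarily large degree. We strengthen the theorem of \cite{Av} in two ways: we find all $f$ with $\delta_K(f)=0$, and we determine how large $\delta_K(f)$ can be.

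A \emph{monomial square} is a term $c\,\vx^\alpha$ with $c \ge 0$ and $\alpha \in 2\Z_{\ge 0}^n$. For a neighborhood $X$ of the origin, let $C_n(X)$ be the cone of finite sums of polynomials that are non-negative on $X$ and have at most one term that is not a monomial square. These sums are the \emph{conditional SAGE polynomials} of Murray, Chandrasekaran and Wierman \cite[Sect.~4.1]{MCW2}. The only result on SONC polynomials that we use without proof is the equality
\begin{equation} \label{sage}
	C_n = C_n(\R^n),
\end{equation}
see \cite{MCW1,Wang} and \cite[Rem.~2.4]{KNT}. By the \emph{monomial hull} of $K$ we mean
\[
	\hK := \setcond{y \in \R^n}{|y^\alpha| \le \|\vx^\alpha\|_K \ \text{for all} \ \alpha \in \Z_{\ge 0}^n}.
\]
It is a compact neighborhood of the origin and contains $K$. For instance, the monomial hull of $[1-\varepsilon,1]^n$ is $[-1,1]^n$ whenever $0 < \varepsilon \le 2$.

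\begin{thm} \label{thm:closure}
	A polynomial $f \in \R[\vx]$ satisfies $\delta_K(f)=0$ if and only if $f \in C_n(\hK)$. In this case, the summands that certify $f \in C_n(\hK)$ can be chosen to involve only monomials occurring in $f$.
\end{thm}

Thus approximability in unbounded degree is a finite-dimensional convex feasibility problem, and it depends on $K$ only through $\hK$. The second part of the following consequence answers the question from \cite{Av}.

\begin{cor*}
	\begin{enumerate}
		\item[(a)] Suppose that $f \in \R[\vx]$ is homogeneous, or vanishes at an interior point of $K$ with non-zero coordinates. Then $\delta_K(f)>0$ unless $f \in C_n$.
		\item[(b)] Let $d \ge 1$. A polynomial $f \in P_n$ of degree $2d$ with $\delta_K(f)>0$ exists if and only if $(n,d) \ne (1,1)$. When it exists, it can be taken to be a square.
	\end{enumerate}
\end{cor*}

To measure the failure of density, we consider the worst relative error
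\[
	E_d(K) := \sup \setcond{\delta_K(f)}{f \in P_n, \ \deg f \le 2d, \ \|f\|_K \le 1}.
\]
The constant approximant $g = 1/2$ shows that $E_d(K) \le 1/2$. The lower bound on $\delta_K(f)/\|f\|_K$ obtained for the examples in \cite{Av} tends to $0$ as $d$ grows. We show that, in the worst case, all of $C_n$ improves on the constant $1/2$ by only an exponentially small amount. As usual, $T_d$ is the Chebyshev polynomial given by $T_d(\cos\theta) = \cos d\theta$.

\begin{thm} \label{thm:error}
	There are constants $c_1,c_2,c_3>0$, depending only on $K$, such that for all $d \ge 1$
	\[
		e^{-c_1 d} \le \frac12 - E_d(K) \le c_2\, e^{-c_3 d}.
	\]
	For the closed Euclidean unit ball $B \subseteq \R^n$ and all $d \ge 1$,
	\[
		\frac{4^{-d}}{6\,(2d+1)^n} \le \frac12 - E_d(B) \le 1200\, d^3\, 4^{-d}.
	\]
	Both upper bounds remain true if $E_d$ is replaced by the distance to $C_n$ of the single square $T_d(x_1/R)^2$, where $R$ is the maximum of $|x_1|$ on the set in question.
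\end{thm}

Both theorems rest on a bound for the coefficients of a SONC polynomial, of any degree, in terms of its values at $2n+1$ points. This bound also implies that every uniform limit of SONC polynomials on $K$ is real analytic in the interior of $K$ (Claim~\ref{cl:limit}).

\section{Proofs}

We denote by $[h]_\alpha$ the coefficient of $\vx^\alpha$ in a polynomial or power series $h$, and put $\supp h := \setcond{\alpha}{[h]_\alpha \ne 0}$ and $|\alpha| := \alpha_1+\cdots+\alpha_n$. A polynomial $h$ is \emph{of type $\beta$} if
\begin{equation} \label{type}
	h = s + c\, \vx^\beta, \quad \text{where $c \in \R$ and $s = \sum_{\alpha \ne \beta} c_\alpha \vx^\alpha$ is a sum of monomial squares.}
\end{equation}

\subsection*{Bounding the coefficients}

Evaluation along a geometric progression is also the device behind the separating functional in \cite{Av}. Here we use it to control all coefficients at once.

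\begin{claim} \label{cl:coef}
	Let $a \in \R^n$ and $u>1$. Let $a^{i,\pm}$ be the point obtained from $ua$ by multiplying its $i$-th coordinate by $u^{\pm 1}$. Then every $g \in C_n$ satisfies
	\[
		\sum_\alpha \bigl|[g]_\alpha\, a^\alpha\bigr| \le g(a) + \frac{2u}{(u-1)^2} \sum_{i=1}^n \bigl( g(a^{i,+}) + g(a^{i,-}) \bigr).
	\]
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:coef}]
	The left-hand side is subadditive in $g$ and the right-hand side is linear. So we may assume that $g = s + c\,\vx^\beta \in P_n$ is as in \eqref{type}. If $c\,\vx^\beta$ is a monomial square, the left-hand side equals $g(a)$ and we are done. Otherwise, by changing signs of coordinates of any given $x$, we can make $c\,x^\beta$ non-positive without changing $s(x)$. Hence $s(x) \ge |c\,x^\beta|$ on $\R^n$.

	Put $\kappa := u + u^{-1} - 2 = (u-1)^2/u$ and
	\[
		D := \sum_{i=1}^n \bigl( u^{-\beta_i} g(a^{i,+}) + u^{\beta_i} g(a^{i,-}) - 2 g(ua) \bigr).
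	\]
	The term $c\,\vx^\beta$ contributes nothing to $D$, and each $\alpha \ne \beta$ differs from $\beta$ by at least $1$ in some coordinate. Therefore
	\[
		D = \sum_{\alpha \ne \beta} c_\alpha (ua)^\alpha \sum_{i=1}^n \bigl( u^{\alpha_i-\beta_i} + u^{\beta_i-\alpha_i} - 2 \bigr) \ge \kappa\, s(ua) \ge \kappa\, u^{|\beta|}\, |c\, a^\beta|.
	\]
	On the other hand, $g \ge 0$ gives $D \le u^{|\beta|} \sum_{i} ( g(a^{i,+}) + g(a^{i,-}) )$. The factor $u^{|\beta|}$ cancels, leaving
	\[
		|c\,a^\beta| \le \frac1\kappa \sum_{i=1}^n \bigl( g(a^{i,+}) + g(a^{i,-}) \bigr).
	\]
	It remains to note that the sum to be estimated is $s(a) + |c\,a^\beta| \le g(a) + 2|c\,a^\beta|$.
\end{proof}

If $a$ is an interior point of $K$ and $u$ is close to $1$, all the evaluation points belong to $K$. So there is a constant $M_a$ such that
\begin{equation} \label{harnack}
	\sum_\alpha \bigl|[g]_\alpha\, a^\alpha\bigr| \le M_a \|g\|_K \qquad \text{for all } g \in C_n.
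\end{equation}

\begin{claim} \label{cl:limit}
	Suppose that $g_k \in C_n$ converge uniformly on $K$ to a function $F$. Then the limits $F_\alpha := \lim_k [g_k]_\alpha$ exist, and $F(x) = \sum_\alpha F_\alpha x^\alpha$ in the interior of $K$, with absolute convergence. If $F$ is a polynomial, then $F_\alpha = [F]_\alpha$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:limit}]
	Given an interior point $x$ of $K$, choose an interior point $a$ with $|a_i|>|x_i|$ for all $i$. By \eqref{harnack}, the numbers $[g_k]_\alpha a^\alpha$ are bounded uniformly in $k$ and $\alpha$. By a diagonal argument, each subsequence of $(g_k)$ has a further subsequence along which $[g_k]_\alpha$ tends to a limit $F_\alpha$ for every $\alpha$. The series $\sum_\alpha F_\alpha y^\alpha$ converges absolutely on the open box $Q := \prod_i (-|a_i|,|a_i|)$, and by dominated convergence it equals $F$ on $Q \cap K$. Since $Q \cap K$ is a neighborhood of $x$, the identity theorem for analytic functions shows that the $F_\alpha$ are determined by $F$. In particular, they do not depend on the subsequence, and all the assertions follow.
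\end{proof}

\subsection*{The closure}

We need a decomposition without cancellation. Its existence is due to \cite{MCW1,Wang}; we include an argument for the precise form used below.

\begin{claim} \label{cl:cancel}
	Every $g \in C_n$ is a sum $\sum_{\beta \in \Z_{\ge 0}^n} g^{(\beta)}$ with finitely many non-zero summands, where $g^{(\beta)} \in P_n$ is of type $\beta$ and $|[g^{(\beta)}]_\alpha| \le |[g]_\alpha|$ for all $\alpha$ and $\beta$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:cancel}]
	Grouping circuit polynomials by type gives a decomposition with all the required properties, except possibly the inequalities. Call an exponent \emph{mixed} if it has a positive coefficient in one summand and a negative one in another. It suffices to remove the finitely many mixed exponents.

	Let $\beta$ be mixed. Then $\beta \in 2\Z_{\ge 0}^n$, the number $c := -[g^{(\beta)}]_\beta$ is positive, and the numbers $b_\gamma := [g^{(\gamma)}]_\beta \ge 0$ with $\gamma \ne \beta$ have a positive sum $b$. Put $t_\gamma := b_\gamma/\max\{b,c\}$. Replace $g^{(\gamma)}$ by $g^{(\gamma)} + t_\gamma g^{(\beta)}$ for $\gamma \ne \beta$, and replace $g^{(\beta)}$ by $(1-\sum_\gamma t_\gamma)\, g^{(\beta)}$. This preserves the sum and the non-negativity of the summands. It also preserves their types, since $b_\gamma - t_\gamma c \ge 0$. If $b \ge c$, the new $g^{(\beta)}$ is zero, and if $b<c$, the monomial $\vx^\beta$ disappears from all other summands. So $\beta$ is no longer mixed. No other exponent becomes mixed, because the new summands are non-negative combinations of the old ones.
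\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
	Assume first that $g_k \in C_n$ and $\|f-g_k\|_K \to 0$. By Claim~\ref{cl:limit}, $[g_k]_\alpha \to [f]_\alpha$ for all $\alpha$. Decompose each $g_k$ as in Claim~\ref{cl:cancel} and let $S := \supp f$. For fixed $\alpha$ and $\beta$, the sequence $[g_k^{(\beta)}]_\alpha$ is bounded, and it tends to $0$ if $\alpha \notin S$. After passing to a subsequence, for each $\beta \in S$ the polynomials $g_k^{(\beta)}$ converge coefficientwise to a polynomial $f^{(\beta)}$ of type $\beta$ with support in $S$. The remainder $f - \sum_{\beta \in S} f^{(\beta)}$ is supported in $S$, and its coefficient at $\alpha \in S$ is
	\[
		\lim_{k \to \infty} \sum_{\beta \notin S} [g_k^{(\beta)}]_\alpha .
	\]
	As $\alpha \ne \beta$ in this sum, the remainder is a sum of monomial squares.

	We have to show that $f^{(\beta)} \ge 0$ on $\hK$ for each $\beta \in S$. Since $g_k^{(\beta)} \le g_k$, for $\alpha \ne \beta$ and $x \in K$ we have
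	\[
		0 \le [g_k^{(\beta)}]_\alpha\, x^\alpha \le g_k^{(\beta)}(x) - [g_k^{(\beta)}]_\beta\, x^\beta \le \|g_k\|_K + |[g_k]_\beta|\, \|\vx^\beta\|_K .
	\]
	The last expression is bounded by a constant $M$ independent of $k$. Hence $|[g_k^{(\beta)}]_\alpha|\, \|\vx^\alpha\|_K \le M$ for all $k$ and all $\alpha$, including $\alpha = \beta$. For $y \in \hK$ and $0<t<1$, the term with exponent $\alpha$ in $g_k^{(\beta)}(ty)$ is therefore at most $M t^{|\alpha|}$ in absolute value. Dominated convergence yields $f^{(\beta)}(ty) = \lim_k g_k^{(\beta)}(ty) \ge 0$, and we let $t \to 1$. This proves $f \in C_n(\hK)$, together with the assertion on the monomials.

	For the converse we add high powers of monomials, as was done for sums of squares in \cite{LN} and for univariate SONC polynomials in \cite[Sect.~5]{KNT}. Since $\delta_K$ is subadditive, it is enough to treat a polynomial $h$ of type $\beta$ that is non-negative on $\hK$. Fix $\varepsilon>0$. The closed set $Z := \setcond{x \in \R^n}{h(x) \le -\varepsilon}$ is disjoint from $\hK$. Choose $L>0$ so large that $\mu_i := (x_i/L)^2$ satisfies $\|\mu_i\|_K \le 1/2$ for $i=1,\ldots,n$. For each $y \in Z$ there is an $\alpha$ with $|y^\alpha| > \|\vx^\alpha\|_K$, so a suitable multiple of a high even power of $\vx^\alpha$ is a monomial square $\mu$ with $\|\mu\|_K \le 1/2$ and $\mu(y)>2$. By compactness of $Z \cap [-2L,2L]^n$, we can extend $\mu_1,\ldots,\mu_n$ to a finite list of monomial squares $\mu_1,\ldots,\mu_r$ with
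	\[
		\|\mu_j\|_K \le \tfrac12 \quad \text{for all } j, \qquad \nu := \max_j \mu_j \ge 2 \quad \text{on } Z.
	\]
	Because $|x_i| \le L \sqrt{\nu(x)}$, the function $|h|$ is bounded on $Z$ by a constant times a fixed power of $\nu$. Thus $|h| \le \nu^N$ on $Z$ for all large integers $N$. For these $N$, the polynomial
	\[
		g := h + \varepsilon + \mu_1^N + \cdots + \mu_r^N
	\]
	is non-negative on $\R^n$ and of type $\beta$, so $g \in C_n$ by \eqref{sage}. Finally, $\|h-g\|_K \le \varepsilon + r\,2^{-N}$. Letting $N \to \infty$ and then $\varepsilon \to 0$ gives $\delta_K(h)=0$.
\end{proof}

\begin{proof}[Proof of the Corollary]
	(a) Suppose $\delta_K(f)=0$, and let $h = s + c\,\vx^\beta$, written as in \eqref{type}, be one of the summands given by Theorem~\ref{thm:closure}. By \eqref{sage}, it suffices to show $h \in P_n$. If $f$ is homogeneous, so is $h$. Being non-negative near the origin, $h$ is then non-negative everywhere.

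	Now let $f(a)=0$ for an interior point $a$ of $K$ with non-zero coordinates. Then $h(a)=0$, so $c\,a^\beta \le 0$. The function
	\[
		\psi(y) := e^{-\langle \beta,y\rangle}\, h(a_1e^{y_1},\ldots,a_ne^{y_n}) = \sum_{\alpha \ne \beta} c_\alpha a^\alpha e^{\langle \alpha-\beta,y \rangle} + c\,a^\beta
	\]
	is convex and has the local minimum $\psi(0)=0$. Hence $\psi \ge 0$ on $\R^n$, which means that $s(x) \ge |c\,x^\beta|$ on the open orthant containing $a$. Both sides are continuous and invariant under sign changes, so $h \in P_n$.

	(b) Fix an interior point $a$ of $K$ with non-zero coordinates. The functions $\psi$ above are convex and non-negative, so their zero sets are convex (for zeros of SONC polynomials, compare \cite{Dr,FdW}). Consequently, if $f(a)=0$ and $\delta_K(f)=0$, the set $\setcond{y \in \R^n}{f(a_1e^{y_1},\ldots,a_ne^{y_n})=0}$ is convex. The squares
	\[
		(x_1-a_1)^2 (x_1-4a_1)^{2(d-1)} \quad (d \ge 2) \qquad \text{and} \qquad \Bigl( \frac{x_1}{a_1} + \frac{x_2}{a_2} - 2 \Bigr)^2 \quad (n \ge 2)
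	\]
	vanish at $a$, and for them this set is given by $y_1 \in \{0,\ln 4\}$ and by $e^{y_1}+e^{y_2}=2$, respectively. Neither set is convex, which settles all $(n,d) \ne (1,1)$. In a non-negative univariate quadratic, only the linear term can fail to be a monomial square, so such a polynomial belongs to $C_1$.
\end{proof}

\subsection*{The worst-case error}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:error}]
	We use a standard consequence of the maximum principle, obtained by dividing by a Blaschke product. If a univariate polynomial $h$ satisfies $|h(z)| \le M$ on the complex disc $|z| \le r$ and has distinct zeros $\xi_1,\ldots,\xi_N \in (-r,r)$, then
	\begin{equation} \label{blaschke}
		|h(t)| \le M \prod_{j=1}^N \frac{r\,|t-\xi_j|}{r^2 - t\xi_j} \qquad \text{for } t \in (-r,r).
	\end{equation}

	Let $R := \|x_1\|_K$ and $f := T_d(x_1/R)^2 = \frac12 + \frac12 T_{2d}(x_1/R)$, so that $\|f\|_K=1$. When $x_1$ runs through the nodes
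	\[
		t_j := R \sin \frac{j\pi}{2d} \qquad (j=-d,\ldots,d),
	\]
	the value of $f$ alternates between $1$ and $0$. Suppose that $g \in C_n$ satisfies $\|f-g\|_K = \frac12 - \eta$ with $\eta>0$. Our task is to bound $\eta$ from above. We have $\|g\|_K \le 3/2$ and
	\begin{equation} \label{alternate}
		(-1)^{d-j} \bigl( g(x) - \tfrac12 \bigr) \ge \eta \qquad \text{for all $x \in K$ with $x_1 = t_j$}.
	\end{equation}

	Fix an interior point $a$ of $K$ with non-zero coordinates, and put $r := |a_1|$. By \eqref{harnack}, the polynomial $h(t) := g(t,a_2,\ldots,a_n) - \frac12$ is bounded by $M := (3M_a+1)/2$ on the disc of radius $r$. Fix also a compact interval $I \subseteq (-r,r)$ of length $\ell>0$ such that $(t,a_2,\ldots,a_n) \in K$ for $t \in I$. Consecutive nodes are at distance at most $\pi R/(2d)$, so $I$ contains at least $2\ell d/(\pi R) - 1$ nodes. By \eqref{alternate}, $h$ has at least $2\ell d/(\pi R) - 2$ distinct zeros in $I$. The maximum $\lambda$ of $r|t-\xi|/(r^2-t\xi)$ over $t,\xi \in I$ lies in $(0,1)$. For large $d$ we apply \eqref{blaschke} at a node in $I$ and obtain
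	\[
		\eta \le M \lambda^{2\ell d/(\pi R) - 2}.
	\]
	The finitely many remaining $d$ are covered by enlarging $c_2$.

	For $K=B$ we have $R=1$, and we take instead $h(t) := g(t,0,\ldots,0) - \frac12$. By \eqref{sage}, $g(t,0,\ldots,0) \in C_1$. Apply Claim~\ref{cl:coef} to this polynomial with $u := 1 + \frac1{2d}$ and $a := r := u^{-2}$. The evaluation points are $r$ and $1$, so for $|z| \le r$
	\[
		|h(z)| \le \frac32 \Bigl( 1 + \frac{4u}{(u-1)^2} \Bigr) + \frac12 = \frac32 (4d+1)^2 + \frac12 \le 38\, d^2.
	\]
	By \eqref{alternate}, $h$ has zeros $\xi_1,\ldots,\xi_{2d}$, one in each open interval between consecutive nodes. We use \eqref{blaschke} at the node $t_0=0$, where the factors are $|\xi_j|/r$. Zeros with $|\xi_j| \ge r$ may be included, as their factors are at least $1$. From $r^{-2d} \le e^2$ and the identity $\prod_{j=1}^{m-1} \sin(j\pi/m) = m\,2^{1-m}$ for $m=2d$, we get
	\[
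		\eta \le |h(0)| \le 38\, d^2\, r^{-2d} \prod_{j=1}^d \sin^2 \frac{j\pi}{2d} \le 38\, e^2 d^2 \cdot 4d\cdot 4^{-d} \le 1200\, d^3\, 4^{-d}. \qedhere
	\]
\end{proof}

To match the rate $4^{-d}$, we will divide by a function that is positive on $B$ and absorbs the growth of polynomials on a complex ball. The first step of the next proof is Bernstein's classical growth estimate, in the form for the real ball that corresponds to Lundin's extremal function \cite{Lu}. We write $|z|$ for the Euclidean norm on $\C^n$.

\begin{claim} \label{cl:growth}
	Let $\rho>1$. Using the principal square root, define a holomorphic function on the ball $|z|<\rho^2$ by
	\[
		q(z) := \rho \Bigl( 1 + \sqrt{1 - \rho^{-4}(z_1^2+\cdots+z_n^2)} \Bigr).
	\]
	If $p \in \R[\vx]$ has degree at most $m$ and $\|p\|_B \le 1$, then $|p(z)| \le |q(z)|^m \le (3\rho)^m$ for $|z| \le \rho$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:growth}]
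	Put $w := z_1^2+\cdots+z_n^2$, so that $|w| \le \rho^2$. The inequality $|q(z)| \le 3\rho$ is immediate. Append a square root of $1-w$ to $z$ to get a vector $\zeta \in \C^{n+1}$ with $\sum_i \zeta_i^2 = 1$. Separating real and imaginary parts in this equation shows that $\zeta = v \cosh\tau + \mathrm{i}\, v' \sinh\tau$ for some orthonormal $v,v' \in \R^{n+1}$ and $\tau \ge 0$. Here
	\[
		\cosh 2\tau = |\zeta|^2 = |z|^2 + |1-w|.
	\]
	Regard $p$ as a polynomial in $n+1$ variables that does not involve the last one. Then $\varphi(\theta) := p(v\cos\theta + v'\sin\theta)$ is a trigonometric polynomial of degree at most $m$, bounded by $1$ on $\R$. The maximum principle, applied to $e^{\mathrm{i}m\theta}\varphi(\theta)$ as a polynomial in $e^{\mathrm{i}\theta}$, gives $|p(z)| = |\varphi(\mathrm{i}\tau)| \le e^{m\tau}$.

	It remains to show that $|q| \ge e^\tau$ at $z$. Write $q = \rho(1+\sigma)$ with $\sigma := \sqrt{1-\rho^{-4}w}$, and put $\tilde q := \rho(1-\sigma)$. Then $|q|>1$ and $|q \tilde q| = \rho^{-2}|w| \le 1$. Moreover,
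	\[
		|\rho^2 - \rho^{-2}w|^2 - |1-w|^2 = (\rho^4-1)(1-\rho^{-4}|w|^2) \ge 0.
	\]
	It follows that
	\[
		|q|^2 + |q|^{-2} \ge |q|^2 + |\tilde q|^2 = 2\rho^2 + 2\,|\rho^2 - \rho^{-2}w| \ge 2|z|^2 + 2|1-w| = e^{2\tau} + e^{-2\tau}.
	\]
	Since $t + 1/t$ is increasing for $t \ge 1$, we conclude that $|q| \ge e^\tau$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:error}]
	For a real power series $h$, put
	\[
		W(h) := \sum_\alpha |[h]_\alpha|\, \|\vx^\alpha\|_K .
	\]
	If $W(h) \le 1$, then
	\[
		1 + h = \bigl(1 - W(h)\bigr) + \sum_\alpha \bigl( |[h]_\alpha|\, \|\vx^\alpha\|_K + [h]_\alpha \vx^\alpha \bigr),
	\]
	where the series converges uniformly on $K$ and every summand belongs to $C_n(\hK)$. By Theorem~\ref{thm:closure}, $1+h$ is then a uniform limit of SONC polynomials on $K$.

	Let $f \in P_n$ have degree at most $m := 2d$ and satisfy $\|f\|_K \le 1$. Then $p := 2f-1$ satisfies $\|p\|_K \le 1$. Suppose we find a real power series $h$ with $W(h) \le 1$ such that $h = \omega p$ on $K$, for a function $\omega$ with $0<\eta \le \omega \le 1$. Then
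	\begin{equation} \label{gain}
		\delta_K(f) \le \max_K \Bigl| \frac{1+p}{2} - \frac{1+h}{2} \Bigr| = \frac12 \max_K\, (1-\omega)|p| \le \frac12 - \frac\eta2 .
	\end{equation}

	For general $K$, fix a ball $a + rB \subseteq K$ with $r>0$. Choose $\rho>1$ such that $|z-a| \le r\rho$ on the polydisc given by $|z_i| \le 2\|x_i\|_K$ for $i=1,\ldots,n$. By Claim~\ref{cl:growth}, applied to $p(a+r\vx)$, we have $|p| \le (3\rho)^m$ on this polydisc. Cauchy's estimates give $|[p]_\alpha|\,\|\vx^\alpha\|_K \le 2^{-|\alpha|}(3\rho)^m$, and hence $W(p) \le 2^n (3\rho)^m$. So \eqref{gain} applies with the constant $\omega = \eta = 2^{-n}(3\rho)^{-2d}$, which proves the first lower bound.

	For $K=B$, take $\rho := 1+1/m$ in Claim~\ref{cl:growth}. The function $p/q^m$ is holomorphic for $|z|<\rho^2$, has real Taylor coefficients at the origin, and is bounded by $1$ for $|z| \le \rho$. For $x \in B$ with non-zero coordinates, Cauchy's estimates on the polydisc with radii $\rho|x_i|$ give $|[p/q^m]_\alpha\, x^\alpha| \le \rho^{-|\alpha|}$. By continuity this holds for all $x \in B$, whence
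	\[
		W(p/q^m) \le (1-1/\rho)^{-n} = (m+1)^n.
	\]
	On $B$, the function $p/q^m$ is the sum of its Taylor series, and $1 \le q^m \le (2\rho)^m \le e\, 4^d$. So \eqref{gain} applies with $\omega := (m+1)^{-n} q^{-m}$ and $\eta := e^{-1}(2d+1)^{-n}\,4^{-d}$. As $2e<6$, this proves the second lower bound.
\end{proof}

\begin{rem*}
	By Theorem~\ref{thm:error}, $(\frac12 - E_d(B))^{1/d} \to \frac14$ in every dimension. We do not know whether the corresponding limit exists for every $K$, nor its value for the cube $[-1,1]^n$ with $n \ge 2$. The exact polynomial factor for the ball also remains open.
\end{rem*}

\end{document}
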